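\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb}

\def\eop{\hfill$\Box$\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}

\title{Uniform Machines Need No Job Splitting\\ to Minimize the Makespan with Release Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study preemptive schedules of $n$ jobs on $m$ parallel machines with no job
splitting: each job is processed on each machine during at most one time interval, so
it may migrate but never comes back. Vakhania proved that minimizing the makespan of
such a schedule is NP-hard on three unrelated machines if jobs have release times. We
ask for which machines the restriction costs nothing. Our main result is that on
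uniform machines, with arbitrary release times, some preemptive schedule of minimum
makespan has no job splitting. We construct one in $O(n(n+m)^2\log(n+m))$ arithmetic
operations. For simultaneously released jobs on uniform machines, we show that splitting
can be removed from any schedule without delaying the completion of any job, so the
restriction is free for every regular objective. We also prove a converse. Suppose that
all jobs rank the $m\ge2$ machines in the same strict order of speed. As soon as two
non-proportional speed vectors are admitted, the restriction can increase the minimum
makespan, and the problem with release times is NP-hard. This holds already for two
machines, and even if all jobs but one have the same speed vector.
\end{abstract}

\section{Introduction}

A set $J$ of $n$ jobs is to be processed on $m$ parallel machines. Job $j$ has a
{\em release time} $r_j\ge0$ and a {\em length} $p_j>0$. Machine $i$ performs
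$s_{ij}>0$ units of work of job $j$ per unit of time, and we call
$(s_{1j},\dots,s_{mj})$ the {\em speed vector} of the job. The machines are
{\em unrelated} if these vectors are arbitrary, {\em uniform} if $s_{ij}=s_i$ for all
$j$, and {\em identical} if all speeds are equal. A {\em feasible schedule} gives every
job finitely many half-open time intervals on the machines, none of them before its
release time, in which it receives exactly $p_j$ units of work. No machine runs two
jobs at once, and no job runs on two machines at once. The {\em makespan} $C_{\max}$ is
the largest job completion time. In algorithmic statements all data are rational.

Vakhania \cite{V} considered schedules in which the part of a job assigned to a machine
must be processed there without interruption. We call them {\em no-split} schedules. In
such a schedule a job may visit several machines, but no machine has to be set up for
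the same job twice. The corresponding makespan problem on unrelated machines is denoted
by $R|r_j,pmtn\text{-}nosplit|C_{\max}$. It is shown in \cite{V} to be NP-hard, by a
reduction with three machines in which most jobs can use only one of them. With
splitting allowed the problem is polynomial: one reverses time and applies the linear
program of Lawler and Labetoulle \cite{LL} for the maximum lateness.

This suggests a question. {\em For which machines is there always a no-split schedule
among the optimal preemptive schedules?} We show that uniform machines have this
property for arbitrary release times, and that such a schedule can be found in
polynomial time (Theorems \ref{main} and \ref{time}, Corollary \ref{makespan}). The
property persists if machines are withdrawn at given times. By reversing time, we obtain
it for every regular objective when the jobs are simultaneously released
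(Corollary \ref{regular}).

We also show that, if all jobs rank the machines in the same strict order of speed,
then uniform machines are the only ones with this property. For every $m\ge2$ and any
two such speed vectors that are not proportional, splitting is sometimes necessary and
the no-split problem is NP-hard (Theorem \ref{hard}). In particular, the hardness result
of \cite{V} holds for two machines. An arbitrarily small deviation from uniformity, for
one job on one machine, is enough.

We close this section with the earlier work nearest to ours. Several classical
constructions happen to produce no-split schedules. These include the rule of McNaughton
\cite{McN} for identical machines, its extension by Sahni \cite{S} to deadlines (or,
symmetrically, to release times), and the algorithm of Gonzalez and Sahni \cite{GS} for
the makespan on uniform machines without release times. Schedules with one interval for
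each job and machine also serve as normal forms for jobs of equal length
\cite{B,KW} and for suitably ordered jobs on identical machines \cite{PBL}. Problem
$Q|r_j,pmtn|C_{\max}$ itself is solved in time $O(n\log n+mn)$, with $O(mn)$ preemptions
in total, by the methods of Sahni and Cho \cite{SC} and Labetoulle et al.\ \cite{LLLR}.
To our knowledge, no algorithm for it was known to avoid splitting. Bounds on the number
of preemptions per job, without release times, are studied by Shachnai, Tamir and
Woeginger \cite{STW}. The no-split condition also appears in fair division, as the
contiguous non-overlapping division of a multi-layered cake \cite{HIS,IM}; there all
agents are present from the start, and the goal is fairness.

Our proof borrows two ideas. One is the gluing of pieces of machines into composite
machines, from \cite{GS}. The other is the decomposition of an instance along a tight
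set, which is standard for polymatroids \cite{F}. The new ingredient is a one-parameter
family of routes for the earliest job that is compatible with both operations and never
leaves one machine in two different composites of the same subproblem.

\section{Distributions and capacity inequalities}\label{prelim}

The approach of \cite{LL} and \cite{V} has two stages. The first fixes a
{\em distribution}, that is, the time that each machine spends on each job. The second
builds a schedule that respects it. For our purpose the stages cannot be separated in
this way, even on identical machines.

\medskip

{\bf Example 1.} There are two machines of speed 1. A long job of length 3 is released
at time 0, and three unit jobs are released at times 0, 1 and 2. Assign the first and
third unit jobs to machine 1 and the second to machine 2. Give the long job one unit of
machine 1 and two units of machine 2. In a schedule of makespan 3 both machines are
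always busy, so every unit job runs as soon as it is released. Hence this distribution
has exactly one schedule of makespan 3, and in it the long job visits machines 2, 1, 2.
The distribution that puts all unit jobs on machine 1 has a no-split schedule of
makespan 3.\eop

We will instead construct the distribution and the schedule together, starting from the
following necessary condition. Consider uniform machines with $s_1\ge\dots\ge s_m$,
where machine $i$ is {\em available} only in an interval $[0,D_i)$, and let
$C=\max_i D_i$. Asking for makespan at most $C$ is the case $D_1=\dots=D_m=C$. Add $n$
{\em dummy} machines $m+1,\dots,m+n$ of speed 0, available in $[0,C)$, and put $q=m+n$.

For $S\subseteq J$, let $p(S)=\sum_{j\in S}p_j$, and let $n_S(t)$ be the number of jobs
of $S$ with $r_j\le t$. Let $\Phi(S)$ be the integral over $[0,C)$ of the total speed of
the first $n_S(t)$ machines available at time $t$. The jobs of $S$ occupy at most
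$n_S(t)$ machines at time $t$. Hence a feasible schedule can exist only if
\begin{equation}\label{cap}
p(S)\le\Phi(S)\qquad\text{for all } S\subseteq J.
\end{equation}
Inequalities of this kind underlie the flow models of Martel \cite{M} and Federgruen and
Groenevelt \cite{FG}, in which splitting is allowed. In Section \ref{method} we prove
that (\ref{cap}) suffices for a no-split schedule. First we show what happens when the
machines are not uniform.

\section{NP-hardness for nearly uniform machines}

\begin{Theorem}\label{hard}
Fix $m\ge2$ and two rational vectors $v,w$ that are not proportional, with
$v_1>\dots>v_m>0$ and $w_1>\dots>w_m>0$. Consider the instances in which every speed
vector is $v$ or $w$, all jobs but one have the same speed vector, and all release times
are in $\{0,1,3\}$. Problem $R|r_j,pmtn\text{-}nosplit|C_{\max}$ is NP-hard on these
instances. For some of them, no optimal preemptive schedule is no-split.
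\end{Theorem}
Proof. Let $h<m$ be the largest index with $w_h/v_h\ne w_m/v_m$. Exchanging the names of
$v$ and $w$ if necessary, we have
\begin{equation}\label{ratio}
v_h/w_h<v_k/w_k\qquad\text{for all } k>h.
\end{equation}
Take an instance of PARTITION with positive integers $z_l$ of sum $z$. The table below
lists the jobs and describes a {\em reference schedule} of makespan 4. Job $K$ has speed
vector $w$, and all other jobs have speed vector $v$. Machine $k$ is written $M_k$.

\begin{center}\small
\begin{tabular}{|l|c|c|l|}
\hline
job & release & length & reference schedule\\
\hline
$A_k$, $1\le k<h$ & 0 & $4v_k$ & $M_k$ in $[0,4)$\\
$B_k$, $h\le k\le m-2$ & 0 & $2v_{k+1}+2v_k$ & $M_{k+1}$ in $[0,2)$, $M_k$ in $[2,4)$\\
$B_{m-1}$ & 1 & $v_m+2v_{m-1}$ & $M_m$ in $[1,2)$, $M_{m-1}$ in $[2,4)$\\
$K$ & 0 & $2w_h$ & $M_h$ in $[0,2)$\\
$X$ & 3 & $v_m$ & $M_m$ in $[3,4)$\\
$Z_l$, one per item & 0 & $2v_mz_l/z$ & together fill $M_m$ in $[0,1)\cup[2,3)$\\
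\hline
\end{tabular}
\end{center}

The reference schedule always exists if one job $Z_l$ may be split, and it keeps all
machines busy in $[0,4)$. If the PARTITION instance has a solution, it can be made
no-split. Both claims follow once we show that any no-split schedule of makespan at most
4 yields a solution to PARTITION. We use a duality argument.

{\em Machine prices.} We will choose $\varepsilon>0$ and
$\eta_1>\dots>\eta_{m-1}>1+\varepsilon$, and put
$$c_m=v_m,\qquad c_k=c_{k+1}+\eta_k(v_k-v_{k+1})\quad (k<m).$$
For $k\ge h$ let $\eta_k=1+(m-k+1)\varepsilon$. Then $c_k\to v_k$ for $k\ge h$ as
$\varepsilon\to0$. By (\ref{ratio}), we can fix $\varepsilon$ so that
\begin{equation}\label{Kbest}
c_h/w_h<c_k/w_k
\end{equation}
for all $k>h$. Next choose $\eta_{h-1},\dots,\eta_1$ so large that (\ref{Kbest}) also
holds for all $k<h$. The {\em price} of machine $k$ at time $t$ is $c_k(t)=c_k$ for
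$t<3$, and $c_k(t)=c_k+\varepsilon v_m$ for $t\ge3$.

{\em Job weights.} We give each job $j$ a weight $y_j$. Its {\em profit} at time $t$ is
$y_js_{kj}-c_k(t)$ if it runs on machine $k$, and 0 if it does not run. Let $\beta_j(t)$
be the largest of these $m+1$ numbers. For a job with speed vector $v$, the profit on
machine $k$ minus the profit on machine $k+1$ is $(y_j-\eta_k)(v_k-v_{k+1})$. This
identity and (\ref{Kbest}) determine the best options under the following weights.
\begin{itemize}
\item Job $A_k$ has any weight strictly between $\eta_k$ and $\eta_{k-1}$, where
$\eta_0=\infty$. Its only best option is machine $k$.
\item Job $B_k$ has weight $\eta_k$. Its best options are exactly machines $k$ and
$k+1$. Not running is worse for $A_k$ and $B_k$, since even machine $m$ gives them a
positive profit.
\item Job $K$ has weight $c_h/w_h$. Its best options are not running and, before time 3,
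machine $h$.
\item Job $Z_l$ has weight 1. Its best options are not running and, before time 3,
machine $m$.
\item Job $X$ has weight $1+\varepsilon$. From time 3 on, its best options are not
running and machine $m$.
\end{itemize}

In any feasible schedule of makespan at most 4, the sum $\sum_jy_jp_j$ equals the total
profit of the jobs plus the total price of the busy machine time. Therefore
$$\sum_j y_jp_j\ \le\ \sum_j\int_{r_j}^4\beta_j(t)\,dt+\sum_k\int_0^4c_k(t)\,dt .$$
Equality holds exactly when all machines are always busy and every released job always
takes a best option. The reference schedule has these properties. Neither side depends
on the schedule, so every feasible schedule of makespan at most 4 has them.

Consequently, $X$ and the jobs $Z_l$ run only on machine $m$, and the only other job
that can use this machine is $B_{m-1}$. Job $X$ occupies $[3,4)$, and the jobs $Z_l$ take
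two time units. So $B_{m-1}$ spends exactly one time unit on machine $m$. It runs
throughout $[1,4)$, and hence spends two units on machine $m-1$, one of which is
$[3,4)$. In a no-split schedule it must then be on machine $m-1$ in $[2,4)$ and on
machine $m$ in $[1,2)$. The jobs $Z_l$ are not interrupted, and they fill $[0,1)$ and
$[2,3)$ exactly. Those in $[0,1)$ correspond to items of sum $z/2$.\eop

For instance, take $v=(2,1)$ and $w=(2+\delta,1)$ with any fixed rational $\delta>0$.
The instances above then differ from instances with two uniform machines only in the
speed of job $K$ on machine 1.

\section{Bands}\label{bands}

We return to the uniform machines of Section \ref{prelim}. Our construction is
recursive, and this section describes the resources passed to a recursive call. All
functions of time are right-continuous step functions with finitely many steps.

Let $N\subseteq J$ be a nonempty set of jobs released before $C$. A {\em band} $\cB$ for
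$N$ is a set of integers from $\{1,\dots,q\}$, called {\em lanes}. Lane $\ell$ is
{\em open} in a nonempty interval $[b_\ell,e_\ell)\subseteq[0,C)$, in which it has a
speed $s_\ell(t)\ge0$. We require the following.
\begin{itemize}
\item[(B1)] If $\ell<\ell'$, then $b_\ell\le b_{\ell'}$.
\item[(B2)] If $\ell<\ell'$ are both open at time $t$, then $s_\ell(t)\ge s_{\ell'}(t)$.
\item[(B3)] At every time $t\in[0,C)$, exactly $n_N(t)$ lanes are open.
\end{itemize}
Lanes may close in any order. A lane should be thought of as a succession of pieces of
distinct machines.

The {\em rank} of an open lane at time $t$ is its position in the increasing list of
open lanes. Let $\sigma_k(t)$ be the speed of the lane of rank $k$. The {\em capacity} of
$S\subseteq N$ is
$$f(S)=\int_0^C\sum_{k=1}^{n_S(t)}\sigma_k(t)\,dt .$$
Throughout, $a$ denotes a job of $N$ with the smallest release time. We write $S+a$ and
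$S-a$ for $S\cup\{a\}$ and $S\setminus\{a\}$. For $t\in[r_a,C)$, let $\lambda(t)$ be the
largest lane with $b_\ell\le t$.

\begin{lemma}\label{basic}
The rank of a lane never increases while the lane is open. For every $t\in[r_a,C)$,
lane $\lambda(t)$ is open at time $t$.
\end{lemma}
Proof. By (B1), no lane smaller than $\ell$ opens after time $b_\ell$. This gives the
first claim. Now let $\ell=\lambda(t)$. Any lane open at time $t$ is at most $\ell$, so
by (B1) it is also open at time $b_\ell$. If $\ell$ were closed at time $t$, then (B3)
would give $n_N(t)<n_N(b_\ell)$. This is impossible, as $b_\ell\le t$.\eop

\subsection{Cutting a band}

For $\emptyset\ne S\subseteq N$, the {\em upper part} of $\cB$ with respect to $S$ keeps,
at each time $t$, the lanes of rank at most $n_S(t)$. The {\em lower part} keeps the
others. Lanes retain their numbers and speeds, and a lane that is never kept is dropped.

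\begin{lemma}\label{cut}
The upper part is a band for $S$. If $S\ne N$, the lower part is a band for
$N\setminus S$.
\end{lemma}
Proof. The rank of a lane does not increase and $n_S(t)$ does not decrease. So the lower
part keeps an initial subinterval of $[b_\ell,e_\ell)$, and the upper part keeps the
remaining final subinterval. Conditions (B2) and (B3) are clear for both parts, and the
lower part inherits (B1).

Suppose that lanes $\ell<\ell'$ enter the upper part at times $t$ and $t'$ with $t'<t$.
Then $b_\ell\le b_{\ell'}\le t'<t<e_\ell$. So $\ell$ is open in $\cB$ at time $t'$, with a
smaller rank than $\ell'$. It is therefore already in the upper part at time $t'$, a
contradiction. This proves (B1) for the upper part.\eop

\subsection{Deleting a route}

A {\em threshold} is a pair $\theta=(u,\tau)$ with $u\in\{1,\dots,q\}$ and
$\tau\in[0,C]$. We identify it with the function on $[0,C)$ given by
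$$\theta(t)=u\ \text{ for } t<\tau,\qquad \theta(t)=u+1\ \text{ for } t\ge\tau .$$
Thus $(u,C)=(u-1,0)$. To {\em lower} a threshold means to increase $\tau$ continuously,
passing from $(u,C)$ to $(u-1,0)$ when necessary. This leads from the highest threshold
$\theta\equiv q+1$, through all thresholds, to the lowest one $\theta\equiv1$.

The {\em route} $P_\theta$ is defined on $[r_a,C)$ as follows. Its value $P_\theta(t)$ is
the smallest open lane that is at least $\theta(t)$. If there is no such lane, it is the
largest open lane $\lambda(t)$. Lowering $\theta$ can only decrease $P_\theta(t)$.

\begin{lemma}\label{mono}
The function $P_\theta(t)$ is nondecreasing in $t$.
\end{lemma}
Proof. By (B1) and Lemma \ref{basic}, $P_\theta(t)$ is the smallest lane $\ell$ with
$\ell\ge\min\{\theta(t),\lambda(t)\}$ and $e_\ell>t$. Both $\theta$ and $\lambda$ are
nondecreasing, so the set of such lanes shrinks as $t$ grows.\eop

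For $R\subseteq N-a$, let $f_\theta(R)$ be the integral over $[r_a,C)$ of the total speed
of the first $n_R(t)$ open lanes other than $P_\theta(t)$. As $\theta$ is lowered,
$f_\theta(R)$ changes continuously and, by (B2), does not increase. For the highest
threshold, $f_\theta(R)=f(R)$.

\begin{lemma}\label{delete}
Let $|N|\ge2$, and delete lane $P_\theta(t)$ at every time $t\in[r_a,C)$. What remains of
each lane is an interval, possibly empty. After gluing at most one pair of these
remainders end to end, the nonempty ones form a band $\cB-P_\theta$ for $N-a$, with
capacity function $f_\theta$.
\end{lemma}
Proof. Let $\theta=(u,\tau)$. Write $b^+_\ell$ for the opening time of the next larger
lane after $\ell$, with $b^+_\ell=C$ for the largest lane. Then $\lambda(t)=\ell$ exactly
for $t\in[b_\ell,b^+_\ell)$.

If $\ell<u$, the route uses $\ell$ exactly when $\lambda(t)=\ell$. The remainder of $\ell$
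is $[b^+_\ell,e_\ell)$.

If $\ell>u$, then $\ell\ge\theta(t)$ for all $t$, so $P_\theta(t)\le\ell$ while $\ell$ is
open. By Lemma \ref{mono}, once the route enters $\ell$ it stays there until $\ell$
closes. The remainder of $\ell$ is therefore an interval that starts at $b_\ell$.

It remains to treat $u$, if it is a lane. Put $t^*=\max\{\tau,b^+_u\}$. While $u$ is open,
the route uses it exactly at the times $t<t^*$. If $t^*\ge e_u$, nothing remains of $u$.
Otherwise the remainder is $[t^*,e_u)$, and $u'=P_\theta(t^*)$ is the smallest lane larger
than $u$ that is open at time $t^*$. Since $b_u\le b_{u'}$, the route is on $u$ during
$[b_{u'},t^*)$. So the remainder of $u'$ is exactly this interval, which may be empty.
Glue the two remainders into one lane numbered $u'$. It is open in $[b_{u'},e_u)$, follows
the old lane $u'$ before time $t^*$, and follows the old lane $u$ from then on.

Every lane strictly between $u$ and $u'$ has opened by time $t^*$ and is not open at that
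time, so it stays closed. Hence the gluing does not change the order of the open lanes at
any time. This gives (B2) and the claim about the capacity function, and (B3) is clear.
Finally, each new lane $\ell$ opens at time $b_\ell$ or $b^+_\ell$. Since
$b_\ell\le b^+_\ell\le b_{\ell'}$ for $\ell<\ell'$, condition (B1) holds.\eop

\section{The scheduling method}\label{method}

An {\em assignment} in a band for $N$ gives each job $j\in N$ an open lane $Q_j(t)$ at
every time $t\in[r_j,C)$, with different jobs on different lanes. The {\em work} of $j$ is
the integral of the speed of its lane. The assignment is {\em no-split} if each set
$\{t:Q_j(t)=\ell\}$ is an interval or is empty.

In the operations of Lemmas \ref{cut} and \ref{delete}, every old lane contributes at
most one interval to the new band, and it contributes it to a single new lane. Hence a
job that is not split in the new band is not split when it is read back on the old lanes.

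Cutting a band may, however, put pieces of one lane into both parts. The earliest job
$a$ will be the only job shared by the two subproblems. The last assertion of the next
lemma is what prevents it from being split. The lemma allows arbitrary real
{\em demands} $d_j$, possibly negative, and we write $d(S)=\sum_{j\in S}d_j$.

\begin{lemma}\label{key}
Let $\cB$ be a band for $N$, let $a$ be an earliest job of $N$, and let $\theta$ be a
threshold. Suppose that
\begin{equation}\label{hyp}
d(R)\le f_\theta(R)\quad\text{and}\quad d(R+a)\le f(R+a)\qquad\text{for all } R\subseteq N-a .
\end{equation}
Then there is a no-split assignment in which every job $j$ has work at least $d_j$.
Moreover, $Q_a$ is nondecreasing and $Q_a(t)\le P_\theta(t)$ for all $t\in[r_a,C)$.
\end{lemma}
Proof. For the highest threshold, (\ref{hyp}) says just that $d(S)\le f(S)$ for all
$S\subseteq N$. We call this the {\em plain form} of the lemma.

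We use induction on $|N|$. If $N=\{a\}$, take $Q_a=P_\theta$, which is the only open lane.
It is nondecreasing by Lemma \ref{mono}, and its work is $f(\{a\})\ge d_a$.

Let $|N|\ge2$, and put
$$\mu(\theta)=\min\{f_\theta(R)-d(R):\ \emptyset\ne R\subseteq N-a\}.$$
Initially $\mu(\theta)\ge0$. Lower $\theta$ until, for the first time, $\mu(\theta)=0$ or
$\theta\equiv1$. By continuity, (\ref{hyp}) still holds. The route has only decreased, so
it suffices to prove the lemma for the new threshold, which we again call $\theta$.

\smallskip

{\em Case 1: $\theta\equiv1$.} Put $Q_a=P_\theta$. This is always the lane of rank 1, so
$a$ has work $f(\{a\})\ge d_a$. The band $\cB-P_\theta$ has capacity function $f_\theta$.
By the induction hypothesis in plain form, the other jobs have a suitable assignment
in it.

\smallskip

{\em Case 2: $d(R)=f_\theta(R)$ for a nonempty $R\subseteq N-a$.} Let $\cU$ be the upper
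part of $\cB$ with respect to $R+a$, and let $\cW$ be the lower part of $\cB$ with respect
to $R$. By Lemma \ref{cut}, they are bands for $R+a$ and $N\setminus R$, respectively, and
$a$ is an earliest job of both sets. Superscripts will indicate the band to which a route
or a capacity refers. All ranks are measured in $\cB$.

For $t\in[r_a,C)$, write $k=n_R(t)$, and let $\rho$ be the rank of $P_\theta(t)$. Band
$\cU$ consists of the ranks $1,\dots,k+1$, and band $\cW$ of the ranks
$k+1,\dots,n_N(t)$. They overlap only in rank $k+1$. If $x$ open lanes of $\cB$ are smaller
than $\theta(t)$, then $\rho=\min\{x+1,n_N(t)\}$. Applying the definition of a route inside
each of the two bands, we get
\begin{equation}\label{clamp}
\operatorname{rank}P^{\cU}_\theta(t)=\min\{\rho,k+1\},\qquad
\operatorname{rank}P^{\cW}_\theta(t)=\max\{\rho,k+1\}.
\end{equation}
Now list the open lanes of $\cB$ other than $P_\theta(t)$ in increasing order. By
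(\ref{clamp}), the first $k$ of them are what is left of $\cU$ after its route is deleted.
The rest are what is left of $\cW$ after its route is deleted. Therefore
\begin{align}
f^{\cU}_\theta(S)&=f_\theta(S) && \text{for } S\subseteq R,\label{fU}\\
f^{\cW}_\theta(S)&=f_\theta(R\cup S)-f_\theta(R) && \text{for } S\subseteq N\setminus(R+a).\label{fWt}
\end{align}
Directly from the definition of $\cW$, we also have
\begin{equation}\label{fW}
f^{\cW}(S)=f(R\cup S)-f(R)\qquad\text{for } S\subseteq N\setminus R .
\end{equation}

{\em The jobs of $R$.} By (\ref{hyp}) and (\ref{fU}), the induction hypothesis in plain
form applies to the band $\cU-P^{\cU}_\theta$. It gives a no-split assignment that meets
the demands of $R$.

{\em The jobs of $N\setminus R$.} Put
$$g=f(R)-f_\theta(R)=f(R)-d(R).$$
Define new demands by $d'_a=d_a-g$ and $d'_j=d_j$ for $j\ne a$. For every
$S\subseteq N\setminus(R+a)$, relations (\ref{hyp}), (\ref{fWt}) and (\ref{fW}) give
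\begin{align*}
d'(S)&=d(R\cup S)-f_\theta(R)\ \le\ f^{\cW}_\theta(S),\\
d'(S+a)&=d((R\cup S)+a)-f(R)\ \le\ f^{\cW}(S+a).
\end{align*}
So the induction hypothesis applies to $\cW$, with the same job $a$ and the same threshold
$\theta$. It gives a no-split assignment that meets the demands $d'$. In it, job $a$
follows a nondecreasing function $Q'_a\le P^{\cW}_\theta$.

{\em Combining the assignments.} Read both assignments back on the lanes of $\cB$. Leave
all jobs other than $a$ where they are, and put
$$Q_a(t)=\min\{Q'_a(t),P_\theta(t)\}.$$
This is a minimum of two nondecreasing functions. So it is nondecreasing, job $a$ is not
split, and $Q_a\le P_\theta$. We check that there is no conflict at any time $t$.

If $\rho\ge k+1$, the jobs of $R$ occupy the ranks $1,\dots,k$, which are outside $\cW$.
By (\ref{clamp}), $Q'_a(t)\le P^{\cW}_\theta(t)=P_\theta(t)$, so job $a$ stays on lane
$Q'_a(t)$.

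If $\rho\le k$, the jobs of $R$ occupy the ranks $1,\dots,k+1$ except $\rho$. By
(\ref{clamp}), $P^{\cW}_\theta(t)$ is the first open lane of $\cW$, which forces $Q'_a(t)$ to
have rank $k+1$. The jobs of $N\setminus(R+a)$ therefore have ranks at least $k+2$. Job $a$
is moved to the free rank $\rho$, and so it vacates rank $k+1$ for $R$.

Thus we have an assignment in $\cB$. The move increases the work of $a$ by
$$\int_{\{t:\ \rho\le k\}}\bigl(\sigma_\rho(t)-\sigma_{k+1}(t)\bigr)\,dt=f(R)-f_\theta(R)=g .$$
Its work is therefore at least $d'_a+g=d_a$.\eop

\begin{Theorem}\label{main}
Consider jobs with arbitrary release times and uniform machines, where machine $i$ is
available in $[0,D_i)$. The following are equivalent:
(i) a feasible preemptive schedule exists;
(ii) inequalities (\ref{cap}) hold;
(iii) a feasible no-split schedule exists.
\end{Theorem}
Proof. Clearly (iii) implies (i), and we saw that (i) implies (ii). Assume (ii). Since
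$p_j>0$, all jobs are released before $C$.

Let lane $i$ be open, with speed $s_i$, when machine $i$ is among the first $n_J(t)$
available machines, dummy ones included. Drop the lanes that are never open. The number of
available machines preceding $i$ does not increase, and $n_J(t)$ does not decrease. So
lane $i$ is open in an interval $[b_i,D_i)$. If $i<i'$ and $b_{i'}<b_i$, then machine $i$
is available at time $b_{i'}$ and precedes $i'$, so lane $i$ is already open, a
contradiction. Hence (B1) holds. Conditions (B2) and (B3) are clear. We obtain a band for
$J$ with capacity function $\Phi$.

Apply Lemma \ref{key} in plain form with $d_j=p_j$. Discard the time spent on dummy
machines, and stop each job when its work reaches $p_j$. The result is a feasible no-split
schedule.\eop

{\bf Example 2.} Four machines have speeds $4,3,2,1$, and $C=4$. Jobs 1 and 2 are released
at time 0 and have lengths 12 and 9. Jobs 3 and 4 are released at time 2 and have lengths
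7 and 6. Lanes 1 and 2 open at time 0, and lanes 3 and 4 at time 2.

Take $a=1$. The lowering stops at $\theta=(2,3)$, whose route is lane 2 in $[0,3)$ and lane
3 in $[3,4)$. The tight set is $R=\{3,4\}$, with $f_\theta(R)=13$ and $f(R)=14$, so $g=1$.
Jobs 3 and 4 receive two lanes. One is machine 1 in $[2,4)$. The other is glued from
machine 3 in $[2,3)$ and machine 2 in $[3,4)$.

Band $\cW$ consists of lanes 1 and 2 in $[0,2)$ and lanes 3 and 4 in $[2,4)$, and the demand
of job 1 in it is 11. The threshold is lowered further to $(1,1)$, and $Q'_1$ takes the
values $1,2,3,3$ in the four unit intervals. Its minimum with the first route takes the
values $1,2,2,3$. The table shows the job on each machine in the resulting schedule.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
machine & $[0,1)$ & $[1,2)$ & $[2,3)$ & $[3,4)$\\
\hline
1 & 1 & 2 & 3 & 4\\
2 & 2 & 1 & 1 & 3\\
3 & -- & -- & 4 & 1\\
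4 & -- & -- & 2 & 2\\
\hline
\end{tabular}
\end{center}
Every job receives exactly its length, and no job returns to a machine.\eop

\subsection{Time complexity}

\begin{Theorem}\label{time}
If the conditions of Theorem \ref{main} hold, a feasible no-split schedule can be
constructed in $O(n(n+m)^2\log(n+m))$ arithmetic operations on numbers of polynomial size.
\end{Theorem}
Proof. We follow the recursion of Lemma \ref{key}. Each call with $|N|\ge2$ divides $N$
into two nonempty sets, so there are $n-1$ such calls. Let $T$ consist of $0$, all $r_j$,
all $D_i$, and the values of $\tau$ at which the calls so far have stopped lowering their
thresholds. Then $|T|=O(q)$. All opening times, closing times and speed changes of the bands
constructed so far lie in $T$. We store a band by listing its open lanes, with their
underlying machines, between each two consecutive points of $T$. Building the first band,
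cutting, deleting a route and combining two assignments take $O(q^2)$ operations each.
It remains to find where the lowering stops.

For a given $\theta$, we compute $\mu(\theta)$ and a minimizing set as follows. Number the
jobs of $N-a$ as $j_1,\dots,j_\nu$ in order of release, and put $r_{j_{\nu+1}}=C$. For
$0\le k\le h$, let $G_h(k)$ be the integral over $[r_{j_h},r_{j_{h+1}})$ of the total speed of
the first $k$ open lanes other than $P_\theta(t)$. Then
$$f_\theta(R)=\sum_{h=1}^{\nu}G_h\bigl(|R\cap\{j_1,\dots,j_h\}|\bigr).$$
Put $H_0(0)=0$ and
$$H_h(k)=G_h(k)+\min\{H_{h-1}(k),\ H_{h-1}(k-1)-d_{j_h}\},$$
where undefined entries are $+\infty$. Then $\mu(\theta)=\min_{k\ge1}H_\nu(k)$. This takes
$O(q^2)$ operations.

If $\mu$ is zero at the incoming threshold, or positive at $\theta\equiv1$, we are done.
Otherwise, recall that $\mu$ does not increase as $\theta$ is lowered. A binary search over
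the $O(q^2)$ thresholds with $\tau\in T$ finds $u$ and consecutive points $\tau'<\tau''$ of
$T$ with $\mu(u,\tau')>0\ge\mu(u,\tau'')$. Since $\mu$ changes, lane $u$ is open in
$[\tau',\tau'')$ and is not the largest open lane. Let $\rho$ be its rank in this interval,
and let $\delta=\sigma_\rho-\sigma_{\rho+1}$ there.

On $[\tau',\tau'']$, the function $\tau\mapsto f_{(u,\tau)}(R)-d(R)$ is linear. Its slope is
$-\delta$ if $n_R(\tau')\ge\rho$, and 0 otherwise. The functions of slope 0 stay positive,
and the others are parallel. Hence $\delta>0$, and a minimizing set at $\tau''$ is a first
set to become tight. It does so at
$$\tau=\tau''+\mu(u,\tau'')/\delta .$$
Each call thus takes $O(q^2\log q)$ operations.

Finally, scale the data to integers. If all points of $T$ and all demands are multiples of
$1/\Delta$ before a threshold is lowered, they are multiples of $1/\Delta$ or of
$1/(\Delta\delta)$ afterwards. Here $\delta$ is a difference of two machine speeds, so it is
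an integer at most $s_1$. The common denominator therefore never exceeds $s_1^{\,n}$. All
times lie in $[0,C]$, and each call changes one demand by at most $Cs_1$. So all numbers have
polynomial size.\eop

\subsection{Optimal schedules}

\begin{cor}\label{makespan}
Problems $Q|r_j,pmtn\text{-}nosplit|C_{\max}$ and $Q|r_j,pmtn|C_{\max}$ have the same optimal
value on every instance. An optimal no-split schedule can be found within the bound of
Theorem \ref{time}.
\end{cor}
Proof. Compute the optimal preemptive makespan $C^*$ in $O(n\log n+mn)$ operations
\cite{LLLR}. Apply Theorems \ref{main} and \ref{time} with $D_i=C^*$ for all $i$.\eop

In this schedule every job is preempted at most $m-1$ times. The familiar staircase instance
shows that no smaller bound per job is possible.

\medskip

{\bf Example 3.} Let $s_1>\dots>s_m$ and $n=m$. Job $j$ has release time $j-1$ and length
$s_1+\dots+s_{m-j+1}$. Job $m$ cannot complete before time $m$, and it completes then only if
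it holds machine 1 in $[m-1,m)$. By backward induction, in a schedule of makespan $m$ each job
must always hold the fastest machine not taken by the later jobs. This schedule is feasible,
so it is the only optimal one. In it, job 1 visits all $m$ machines.\eop

Recall that an objective is {\em regular} if it is a nondecreasing function of the job
completion times.

\begin{cor}\label{regular}
Let all jobs be released at time 0, and let the machines be uniform, with machine $i$ available
from a given time $t_i\ge0$ on. Every feasible preemptive schedule can be transformed in
polynomial time into a no-split schedule in which no job completes later. Hence, in this
setting, forbidding splitting does not change the optimal value of any regular objective.
\end{cor}
Proof. Let $C_j$ be the completion times in the given schedule, and let $C=\max_jC_j$. Discard
the machines with $t_i\ge C$. The reflection $t\mapsto C-t$ gives a feasible schedule for release
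times $C-C_j$ and availability intervals $[0,C-t_i)$. Apply Theorems \ref{main} and \ref{time},
and reflect back.\eop

Together with Theorem \ref{hard}, Corollary \ref{makespan} answers the question of the
introduction whenever the jobs agree on a strict order of the machines.

\begin{cor}\label{dichotomy}
Fix $m\ge2$ and a nonempty set $V$ of rational vectors $v$ with $v_1>\dots>v_m>0$. Consider the
instances of $R|r_j,pmtn\text{-}nosplit|C_{\max}$ whose speed vectors belong to $V$.
\begin{itemize}
\item[(a)] If all vectors of $V$ are proportional, then every instance has a no-split schedule
that is optimal among all preemptive schedules, and the problem is polynomially solvable.
\item[(b)] Otherwise some instance has no such schedule, and the problem is NP-hard.
\end{itemize}
\end{cor}
Proof. In case (a), rescaling the job lengths makes the machines uniform, and Corollary
\ref{makespan} applies. Case (b) follows from Theorem \ref{hard}.\eop

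\section{Concluding remarks}

In Theorem \ref{main}, jobs only arrive and machines only leave. Neither condition can be
dropped. If jobs have both release times and deadlines, splitting is needed already on one
machine of speed 1: take a job of length 2 with window $[0,3)$ and a unit job with window
$[1,2)$. If machines may arrive, take machines of speeds 2 and 1, the faster one available from
time 1. Release a job of length 4 at time 0 and a job of length 2 at time 2. In the only schedule
of makespan 3, the first job moves from the slow machine to the fast one and back.

Several questions remain open. Our construction is slower than the algorithms that allow
splitting, and we do not know whether time $O(n\log n+mn)$ can be reached. Theorem \ref{hard}
gives only weak NP-hardness. Finally, Corollary \ref{dichotomy} does not classify non-proportional
speed vectors that have equal or zero entries, or that rank the machines differently. A natural
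next case is that of identical machines whose sets of eligible machines, over all jobs, form a
chain under inclusion.

\begin{thebibliography}{99}

\bibitem{B} P. Baptiste, P. Brucker, M. Chrobak, C. D\"urr, S.A. Kravchenko and F. Sourd.
The complexity of mean flow time scheduling problems with release times.
{\em Journal of Scheduling} 10 (2007), 139--146.

\bibitem{FG} A. Federgruen and H. Groenevelt. Preemptive scheduling of uniform machines by
ordinary network flow techniques. {\em Management Science} 32 (1986), 341--349.

\bibitem{F} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a
weight vector. {\em Mathematics of Operations Research} 5 (1980), 186--196.

\bibitem{GS} T. Gonzalez and S. Sahni. Preemptive scheduling of uniform processor systems.
{\em Journal of the ACM} 25 (1978), 92--101.

\bibitem{HIS} H. Hosseini, A. Igarashi and A. Searns. Fair division of time: multi-layered
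cake cutting. {\em Proceedings of IJCAI} (2020).

\bibitem{IM} A. Igarashi and F. Meunier. Envy-free division of multi-layered cakes.
arXiv:2106.02262.

\bibitem{KW} S.A. Kravchenko and F. Werner. Preemptive scheduling on uniform machines to
minimize mean flow time. {\em Computers \& Operations Research} 36 (2009), 2816--2821.

\bibitem{LLLR} J. Labetoulle, E.L. Lawler, J.K. Lenstra and A.H.G. Rinnooy Kan. Preemptive
scheduling of uniform machines subject to release dates. In {\em Progress in Combinatorial
Optimization}, Academic Press (1984), 245--261.

\bibitem{LL} E.L. Lawler and J. Labetoulle. On preemptive scheduling of unrelated parallel
processors by linear programming. {\em Journal of the ACM} 25 (1978), 612--619.

\bibitem{M} C. Martel. Preemptive scheduling with release times, deadlines, and due times.
{\em Journal of the ACM} 29 (1982), 812--829.

\bibitem{McN} R. McNaughton. Scheduling with deadlines and loss functions.
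{\em Management Science} 6 (1959), 1--12.

\bibitem{PBL} D. Prot, O. Bellenguez-Morineau and C. Lahlou. New complexity results for
parallel identical machine scheduling problems with preemption, release dates and regular
criteria. arXiv:1112.4400.

\bibitem{S} S. Sahni. Preemptive scheduling with due dates. {\em Operations Research} 27
(1979), 925--934.

\bibitem{SC} S. Sahni and Y. Cho. Scheduling independent tasks with due times on a uniform
processor system. {\em Journal of the ACM} 27 (1980), 550--563.

\bibitem{STW} H. Shachnai, T. Tamir and G.J. Woeginger. Minimizing makespan and preemption
costs on a system of uniform machines. {\em Algorithmica} 42 (2005), 309--334.

\bibitem{V} N. Vakhania. On preemptive scheduling of unrelated machines using linear
programming. arXiv:2205.02351 (2022).

\end{thebibliography}

\end{document}
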